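# Gaussian fluctuations of a bounded Wigner–Dyson spectrum force Brézin and Zee's correlator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal, unitary and symplectic ensembles are considered on a bounded interval, with an arbitrary $N$-dependent potential. If all polynomial linear statistics are asymptotically Gaussian, then the smoothed correlator either vanishes or has the Brézin–Zee form for some subinterval. The converse is proved for the orthogonal and unitary ensembles.

## I. Introduction

The eigenvalues of a random-matrix ensemble of Wigner–Dyson type have the distribution

$$Z^{-1}\prod_{i<j}|\lambda_i-\lambda_j|^{\beta}\prod_{i=1}^N d\sigma(\lambda_i),\qquad d\sigma=e^{-\beta V(\lambda)}d\lambda,\tag{1}$$

with $\beta=1,2$ or $4$. The variance of a linear statistic $A=\sum_i f(\lambda_i)$ is determined by the correlator $K_2(\lambda,\mu)$, defined as minus the covariance of the eigenvalue density. We use its double Cauchy transform,

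$$C(z,w)=\mathrm{Cov}\Big(\sum_i\frac1{z-\lambda_i},\ \sum_i\frac1{w-\lambda_i}\Big),\tag{2}$$

where the covariance is bilinear. Smoothing then amounts to taking $N\to\infty$ at fixed $z,w$.

For a spectrum filling one interval $(a,b)$, Beenakker [1] extended a result of Brézin and Zee [2] (see also [3]) to

$$K_2(\lambda,\mu)=\frac1{\beta\pi^2(\lambda-\mu)^2}\,\frac{\frac12(a+b)(\lambda+\mu)-ab-\lambda\mu}{[(\lambda-a)(b-\lambda)(\mu-a)(b-\mu)]^{1/2}},\qquad\lambda\ne\mu .$$

The transform of his correlator is

$$C_{ab}(z,w)=\frac2\beta\,\frac{\sinh^2\frac12[L_0(z)-L_0(w)]}{(z-w)^2},\qquad L_0(z)=\frac12\ln\frac{z-a}{z-b}.\tag{3}$$

His derivation starts from a linear relation between $V$ and the mean density. The same linearity gives a second conclusion, that linear statistics are Gaussian [1,4].

Both conclusions have since been proved under regularity hypotheses on $V$ [5,6]. Both can fail if the spectrum has a gap: the correlator then depends on $N$, and the fluctuations acquire a discrete component [7–9]. For $\beta=2$, Breuer and Duits [10] expressed the limit laws through limits of recurrence coefficients, and obtained Gaussian laws when those limits are constant. All these works go from assumptions on the ensemble to its fluctuations.

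Here we ask whether the two conclusions imply *each other* when nothing is assumed about $V$. Could a rough, $N$-dependent potential produce Gaussian fluctuations with some other correlator, such as one belonging to several intervals, or one with a different prefactor? To our knowledge this question has not been considered.

We confine the eigenvalues to $I=[-1,1]$. For each $N$, the potential is any measurable function $V_N:I\to(-\infty,\infty]$ with $0<\sigma(I)<\infty$. No limiting density is assumed, and $N\to\infty$ may run through a subsequence. We call the sequence of ensembles *Gaussian* if, for every real polynomial $f$, the variable $A-\langle A\rangle$ converges in distribution to a normal law. Zero variance is allowed, and $C_{aa}=0$. We prove three statements.

**(I)** *Let $\beta=1,2$ or $4$. If the sequence is Gaussian, then $C\to C_{ab}$ for some $-1\le a\le b\le1$.*

**(II)** *Let $\beta=1$ or $2$. If $C\to C_{ab}$, then the sequence is Gaussian.*

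**(III)** *Let $\beta=2$ and $0<\gamma<1$. There are potentials for which $C\to\gamma\,C_{-1,1}$. By (I), these sequences are not Gaussian.*

Thus the single interval and the coefficient $1/\beta$ are consequences of Gaussian statistics. Our method uses the formulas of Borodin and Strahov [11] for ratios of characteristic polynomials. For $\beta=1,4$ they lead to a functional equation with a large family of elliptic solutions, of the kind known from the dispersionless Pfaff hierarchy [12,13]. The new ingredient is an inequality, valid for every $N$ and $V$, which eliminates all solutions except (3).

## II. Method of characteristic polynomials

### A. Averages of ratios

Take $N\ge4$. Let $P(z)=\prod_i(z-\lambda_i)$, and put $\kappa=1$ for $\beta=1,2$ and $\kappa=2$ for $\beta=4$. For arguments outside $I$ define

$$T(z,w)=\Big\langle\frac{P(z)^\kappa}{P(w)^\kappa}\Big\rangle,$$

$$\mathcal D_k=\det\Big[\frac1{z_i-w_j}\Big]\Big\langle\prod_{i=1}^k\frac{P(z_i)^\kappa}{P(w_i)^\kappa}\Big\rangle-\det\Big[\frac{T(z_i,w_j)}{z_i-w_j}\Big].$$

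Theorems 1.2.1 and 1.2.2 of Ref. [11] hold for any positive measure $\sigma$ with finite moments and infinite support. With equally many factors in numerator and denominator, they give

$$\mathcal D_k=0\quad\text{for all }k\qquad(\beta=2),\tag{4}$$

$$\mathcal D_2=(\text{function of }z_1,z_2)\times(\text{function of }w_1,w_2)\qquad(\beta=1,4).\tag{5}$$

For $\beta=1$ they require even $N$. For odd $N$, apply (5) to $N+1$ eigenvalues with the measure $d\sigma/(2-\lambda)+t\delta_2$, and let $t\to\infty$. One eigenvalue sits at $2$, and the others have the law (1). The extra factor $z-2$ in $P$ does not affect the product form.

For $\beta=2$ we also use [14]

$$T(z,w)=Q_N(z)\tilde Q_{N-1}(w)-Q_{N-1}(z)\tilde Q_N(w).\tag{6}$$

Here $Q_k$ are the monic orthogonal polynomials, and $\tilde Q_k(w)=\|Q_{N-1}\|^{-2}\int Q_k(x)\,d\sigma(x)/(w-x)$. By Heine's formula for the weight $d\sigma/(w-x)$, the function $T(x,w)/(w-x)$ is orthogonal to all polynomials of degree $<N$. Together with $T(w,w)=1$, this characterizes $T(\cdot,w)$ among polynomials of degree $\le N$.

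By continuity, these facts for $\beta=2$ extend to every $\sigma$ on $I$ with more than $N$ points in its support. All our arguments for $\beta=2$ apply to such measures.

### B. An exact relation and an inequality

Write $e_z(x)=1/(z-x)$. For $y=\mathrm{Im}\,z>0$, let $\varpi_z(x)=y/|z-x|^2$. We show that for every $N$ and $V$ there is a positive symmetric measure $\nu$ on $I\times I$ such that

$$\frac{T(z,w)T(w,z)-1}{(z-w)^2}=\frac\beta2\,C(z,w)+\iint\frac{d\nu(x,x')}{(z-x)^2(w-x')^2},\tag{7}$$

$$M(z)\equiv\iint\varpi_z(x)\varpi_z(x')\,d\nu(x,x')\le\frac{\pi^2}4 .\tag{8}$$

*Unitary ensemble.* Solve $\mathcal D_2=0$ for the average and apply $\partial_{z_1}\partial_{z_2}$ at $z_i=w_i$. This gives (7) with $\nu=0$.

*Orthogonal ensemble.* Superposition of two orthogonal ensembles is a classical device [15]. We take two independent copies and condition on their union $U=\{x_1<\dots<x_{2N}\}$. Let $P_o$ and $P_e$ be the monic polynomials whose zeros are the odd- and even-numbered points.

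The potential drops out of the conditional law. With $\Delta$ the Vandermonde determinant, the probability that the first copy occupies $Y\subset U$ is proportional to

$$|\Delta(Y)\Delta(U\setminus Y)|=|\Delta(U)|\,\Delta(Y)^2\prod_{x\in Y}|(P_oP_e)'(x)|^{-1}.$$

This is a *unitary* ensemble on $U$, with the weight $1/|(P_oP_e)'|$ familiar from persymmetric Jacobi matrices [16]. Its ratio average is

$$T_U(z,w)=\frac12\Big[\frac{P_o(z)}{P_o(w)}+\frac{P_e(z)}{P_e(w)}\Big].$$

To check the characterization of Sec. II A, pair $T_U(x,w)/(w-x)$ with a polynomial $f$ of degree $<N$. By Lagrange interpolation, the even points contribute $f(w)/[2P_o(w)P_e(w)]$ and the odd points contribute the opposite.

Put $J=\bigcup_i[x_{2i-1},x_{2i}]$ and

$$L(z)=\ln\frac{P_o(z)}{P_e(z)}=\int_J\frac{dx}{z-x},\qquad \ell=L(z)-L(w).$$

Then $T_U^2=\cosh^2(\ell/2)\,(P_oP_e)(z)/(P_oP_e)(w)$. By the unitary case of (7), the conditional correlator is $C_U=\sinh^2(\ell/2)/(z-w)^2$.

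If $A,\tilde A$ are the values of a statistic in the two copies, the conditional mean of $A$ is $\frac12(A+\tilde A)$. Hence

$$C(z,w)=2\langle C_U\rangle=\frac{2\langle\sinh^2(\ell/2)\rangle}{(z-w)^2}.\tag{9}$$

The limit $z_i\to z$, $w_i\to w$ of $\mathcal D_2=0$ shows that the conditional average of $P(z)^2/P(w)^2$ is $T_U^2[1-(z-w)^2\partial_z\partial_w\ln T_U]$. Since $P\tilde P=P_oP_e$,

$$T(z,w)T(w,z)=\Big\langle\frac{P(z)\tilde P(w)}{P(w)\tilde P(z)}\Big\rangle=\Big\langle\cosh^2\frac\ell2+\frac{(z-w)^2}4L'(z)L'(w)\Big\rangle .$$

This is (7), with $d\nu=\frac14\mathrm{Prob}(x,x'\in J)\,dx\,dx'$. The bound (8) follows from $\int\varpi_z\,dx\le\pi$.

*Symplectic ensemble.* Let $\mathcal P$ be the space of polynomials of degree $<2N$, and let $\omega(f,g)=\int(fg'-f'g)\,d\sigma$. Define $2N\times2N$ matrices

$$(\mathsf A_\phi)_{jk}=\int\phi\,[x^j(x^k)'-(x^j)'x^k]\,d\sigma,\qquad(\mathsf B_\phi)_{jk}=\int\phi\,x^{j+k}\,d\sigma .$$

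De Bruijn's formula [17] gives $Z=N!\,\mathrm{Pf}\,\mathsf A_1$, so $\mathsf A_1$ is invertible. Let $\Pi$ be the $\omega$-orthogonal projection onto $\mathcal P$. We claim that

$$(1-\Pi)e_w=k_w,\qquad k_w(x)\equiv\frac{T(x,w)}{w-x}.\tag{10}$$

Clearly $k_w-e_w\in\mathcal P$. For $f\in\mathcal P$, insertion of the definition of $T$ gives

$$\omega(f,k_w)=-\frac1Z\int\Delta(\lambda_0,\dots,\lambda_N)^4\ \operatorname*{Res}_{x=\lambda_0}\frac{(w-x)f(x)}{\prod_{i=0}^N(x-\lambda_i)^2}\ \prod_{i=0}^Ne_w(\lambda_i)^2d\sigma(\lambda_i).$$

On symmetrization the residue becomes the mean of all $N+1$ residues. This is zero, because the rational function is $O(x^{-2})$ at infinity. Equation (10) follows.

We now compute the trace of $\Pi e_z(1-\Pi)e_w$ on $\mathcal P$ in two ways. First, $(1-\Pi)(e_wf)=f(w)k_w$, so the operator has rank at most one. Its trace is the value at $x=w$ of

$$\Pi(e_zk_w)=e_zk_w-\frac{k_w-T(z,w)k_z}{z-w},$$

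where we used partial fractions and (10). That value is the left side of (7).

Second, the matrix of $\Pi\phi$ on $\mathcal P$ is $\mathsf A_1^{-1}(\mathsf A_\phi+\mathsf B_{\phi'})$. Terms containing exactly one $\mathsf B$ have zero trace, by transposition. With $\phi=e_z$ and $\psi=e_w$, the trace is therefore

$$\mathrm{tr}\,\mathsf A_1^{-1}\mathsf A_{\phi\psi}-\mathrm{tr}\,\mathsf A_1^{-1}\mathsf A_\phi\mathsf A_1^{-1}\mathsf A_\psi-\mathrm{tr}\,\mathsf A_1^{-1}\mathsf B_{\phi'}\mathsf A_1^{-1}\mathsf B_{\psi'} .$$

The first two terms are $\partial_s\partial_t\ln\det\mathsf A_{\exp(s\phi+t\psi)}$ at $s=t=0$, which equals $2C(z,w)$. The last term, with its sign, is $\iint\phi'(x)\psi'(x')\,d\nu$, where

$$d\nu=\Big[\sum_{j,k}x^j(\mathsf A_1^{-1})_{jk}\,x'^k\Big]^2d\sigma(x)\,d\sigma(x').$$

This proves (7), and it shows that $M(z)=-\mathrm{tr}\,(\mathsf A_1^{-1}\mathsf B_{\varpi_z})^2$.

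For (8), consider the hermitian form $h(f)=\int\mathrm{Im}(\bar ff')\,d\sigma$ on $\mathcal P$, relative to the norm $\|f\|^2=\int|f|^2\varpi_z\,d\sigma$. Its matrix is $\mathsf A_1/2i$. Complex conjugation reverses its sign, so its eigenvalues are $\pm\varepsilon_k$ with $0<\varepsilon_1\le\dots\le\varepsilon_N$. Thus $M(z)=\frac12\sum_k\varepsilon_k^{-2}$.

For $f=(x-z)^jg$ one has

$$h(f)-j\|f\|^2=\int\mathrm{Im}(\bar gg')\,|x-z|^{2j}d\sigma .$$

Take $j=2k-1$, so that $g$ ranges over a space of dimension $2(N-k)+1$. The form on the right also has a symmetric spectrum, so it is nonnegative on a subspace of dimension $N-k+1$. The min–max principle gives $\varepsilon_k\ge2k-1$. Hence $M(z)\le\frac12\sum_k(2k-1)^{-2}\le\pi^2/16$.

### C. The large-$N$ limit

Let $\Omega$ be the complement of $I$ in the Riemann sphere. For $z\in\Omega$, let $X(z)$ be $\sum_i\ln(1-\lambda_i/z)$ minus its mean. Setting $w=\bar z$ in (7) and using (8), we find

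$$\langle|X'(z)|^2\rangle=C(z,\bar z)\le\frac{1+\pi^2}{2\beta y^2}\le\frac6{y^2}.$$

On a circle $|z|=\rho>1$ one has $|z^2-\rho^2|=2\rho|y|$. Apply the maximum principle to the $L^2$-valued function $(z^2-\rho^2)X'(z)$ outside this circle, and let $\rho\downarrow1$. This gives $\langle|X'|^2\rangle\le24/|z^2-1|^2$ for $|z|>1$.

Integration from $\infty$ now bounds $\langle|X|^2\rangle$ on compact subsets of $\Omega$, uniformly in $N$ and $V$. Cauchy's estimates do the same for the variance of each polynomial statistic.

For a real linear statistic $A$, the second derivative $\partial_t^2\ln\langle e^{tA}\rangle$ is the variance of $A$ in another potential. The variance bounds therefore also bound all exponential moments. In particular, the functions $\langle\exp\sum_jc_jX(z_j)\rangle$ form normal families.

From now on we replace $P$ by $e^X$. This multiplies $T(z,w)$ by a factor of the form $\chi(z)/\chi(w)$. It preserves (4), (5), (7), and the fact that (6) has rank at most two.

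Suppose the sequence is Gaussian. The polynomial statistics then converge jointly, with all moments. For $|z|>1$ the Taylor series of $X$ converges in $L^2$ uniformly in $N$, so $X$ has a Gaussian limit there. By Vitali's theorem, the Gaussian formula for $\lim\langle\exp\sum_jc_jX(z_j)\rangle$ holds throughout $\Omega$. Define

$$q(z,w)=\kappa^2\lim\langle X(z)X(w)\rangle,$$

$$E(z,w)=(z-w)\exp\big[q(z,w)-\tfrac12q(z,z)-\tfrac12q(w,w)\big].$$

The function $q$ is analytic and symmetric on $\Omega^2$, real at real points, and zero if either argument is $\infty$. Writing $(w_1,w_2)=(z_3,z_4)$ and $E_{ij}=E(z_i,z_j)$, we obtain

$$\frac{T(z,w)}{z-w}\to\frac1{E(z,w)},\qquad\mathcal D_2\to-E_{12}E_{34}H,$$

$$H\equiv\frac{E_{12}E_{34}-E_{13}E_{24}+E_{14}E_{23}}{\prod_{i<j}E_{ij}}.\tag{11}$$

The numerator is totally antisymmetric, so $H$ is analytic and symmetric on $(\mathbb C\setminus I)^4$. It is $O(z_1^{-2})$ as $z_1\to\infty$.

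If $H\equiv0$, divide the numerator by $z_4$ and let $z_4\to\infty$. The result says that $G=(z-w)e^q$ satisfies $G_{12}+G_{23}=G_{13}$. Therefore

$$(z-w)\,e^{q(z,w)}=u(z)-u(w)\qquad\text{if }H\equiv0,\tag{12}$$

where $u$ is analytic off $I$, real at real points, and $u(z)/z\to1$ at infinity.

### D. Orthogonal and symplectic ensembles: proof of (I)

*Solution of the functional equation.* Suppose first that $H\not\equiv0$. The product form (5) is expressed by the vanishing of $2\times2$ minors, so it survives the limit. Hence $\partial_1\partial_3\ln H=0$ wherever $H\ne0$. By symmetry the same holds for each pair of distinct variables, and analytic continuation gives

$$H=c\,g(z_1)g(z_2)g(z_3)g(z_4).$$

We may take $c\neq0$ real and $g$ real at real points, with $g(x_0)>0$ at some real $x_0\notin I$. Since $g=O(z^{-2})$, its primitive $u(z)=\int_{x_0}^zg$ is analytic on all of $\Omega$.

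Use $u$ as a coordinate near $x_0$, and put $F_{12}=F(u_1,u_2)=E_{12}\sqrt{g(z_1)g(z_2)}$. This antisymmetric function has an expansion

$$F=\delta+\alpha\big(\tfrac12(u_1+u_2)\big)\,\delta^3+O(\delta^5),\qquad\delta=u_1-u_2 .$$

Equation (11) becomes $F_{12}F_{34}-F_{13}F_{24}+F_{14}F_{23}=c\prod_{i<j}F_{ij}$. Differentiation with respect to $u_4$ at $u_4=u_3$ gives

$$F_{12}\,(1-cF_{13}^2F_{23}^2)=F_{23}\,\partial_3F_{13}-F_{13}\,\partial_3F_{23}.$$

The terms of second order in $u_2-u_3$, together with antisymmetry, yield

$$\partial_j^2F=6\alpha(u_j)F+2cF^3,\qquad j=1,2 .$$

Now compute $\partial_1^2\partial_2^2F$ in both orders. Because $c\ne0$, the results agree only if

$$(\partial_1F)^2-(\partial_2F)^2=-2[\alpha(u_1)-\alpha(u_2)]F^2 .$$

To order $\delta^3$ the two sides are $2\alpha'\delta^3$ and $-2\alpha'\delta^3$. So $\alpha$ is a real constant, and then $\partial_1F+\partial_2F=0$. Thus $F=s(u_1-u_2)$, where

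$$s''=6\alpha s+2cs^3,\qquad s'^2=1+6\alpha s^2+cs^4,\qquad s(0)=0,\quad s'(0)=1.\tag{13}$$

The function $s$ is elliptic or a degeneration of an elliptic function, so it is meromorphic in $\mathbb C$. By analytic continuation,

$$E(z,w)^2\,u'(z)u'(w)=s\big(u(z)-u(w)\big)^2\qquad(z,w\in\mathbb C\setminus I).\tag{14}$$

If $H\equiv0$, Eq. (12) gives (14) with $s(t)=t$, and $u'(x_0)>0$ at any real $x_0\notin I$. We treat the two cases together.

Equation (14) shows that $u'$ has no finite zero, since otherwise $s$ would vanish identically. Consequently

$$s\big(u(z)-u(w)\big)\ne0,\infty\qquad\text{for }z\ne w.\tag{15}$$

Let $2iv_*$ be the first zero or pole of $s$ on the positive imaginary axis, with $v_*=\infty$ if there is none. The function $v=\mathrm{Im}\,u(z)$ is small and positive just above $x_0$. By (15) with $w=\bar z$, it follows that $u$ maps the upper half-plane *into* the strip $0<v<v_*$.

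*The map is onto the strip.* At this point we use the inequality (8). Taken at $z=i$, it bounds the total mass of $\nu$. Along a subsequence, $\nu$ therefore converges weakly to a measure that still obeys (8).

With this limit measure put $S(z,w)=\iint e_z(x)e_w(x')\,d\nu$. Since $\kappa^2=\beta$, the limit of (7) is

$$E^{-2}-(z-w)^{-2}=\tfrac12\partial_z\partial_wq+\partial_z\partial_wS.$$

With $t=u(z)-u(w)$, Eq. (14) gives

$$\partial_z\partial_wq=-u'(z)u'(w)\,(\ln s)''(t)-(z-w)^{-2}.\tag{16}$$

Define the even function $r$ by

$$r''=2s^{-2}+(\ln s)''-t^{-2},\qquad r(0)=r'(0)=0.$$

It is analytic and real on the segment $(-2iv_*,2iv_*)$. Near $z=w=x_0$, the preceding relations combine to

$$\partial_z\partial_w\Phi=0,\qquad\Phi=2S(z,w)-\ln\frac t{z-w}+r(t).$$

Hence $\Phi(z,\bar z)+\Phi(\bar z,z)-\Phi(z,z)-\Phi(\bar z,\bar z)=0$. The same combination of values of $S$ equals $4M(z)$. We obtain

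$$y\,|u'(z)|=v\,e^{-r(2iv)-4M(z)}\ \ge\ \theta(v),\qquad\theta(v)\equiv v\,e^{-r(2iv)-\pi^2}.\tag{17}$$

Both sides of the equality are real-analytic in the upper half-plane, so (17) holds throughout it.

The function $\theta$ is positive and continuous on $(0,v_*)$. Take a compact smooth path in the strip, starting at a point $u(z)$, and lift it through the local homeomorphism $u$. By (17), the hyperbolic length $\int|dz|/y$ of the lift is at most $\int|du|/\theta(v)<\infty$. The lift thus stays in a compact subset of the half-plane and extends to the end of the path.

It follows that $u$ is a covering map. The strip is simply connected, so $u$ is a conformal bijection onto it.

*Identification of the correlator.* If $H\equiv0$, then $v_*=\infty$ and $u$ is a Möbius map with $u/z\to1$. So $u=z+\text{const}$ and $q=0$. This is the case $a=b$.

If $H\not\equiv0$, note that every real $t\ne0$ is a difference of two points of the strip. By (15), $s$ has no real pole and no real zero other than $0$. Consider the quartic in (13).

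- If it had no positive root, $s$ would reach infinity at a finite real $t$.
- If its first positive root were simple, $s$ would turn back and return to zero.

The first positive root is therefore multiple, and the even quartic equals $(1-\tau^2s^2)^2$ for some $\tau>0$. Thus

$$s(t)=\tau^{-1}\tanh\tau t,\qquad v_*=\pi/4\tau .$$

Now $e^{4\tau u}$ is an automorphism of the upper half-plane, with no zero or pole in $\Omega$. So it is a positive multiple of $(z-b)/(z-a)$ with $-1\le a<b\le1$, and $2\tau u=-L_0+\text{const}$.

Because $e^{4\tau u}$ is a Möbius map, $4\tau^2u'(z)u'(w)/\sinh^22\tau t=(z-w)^{-2}$. Also $(\ln s)''=-4\tau^2\cosh2\tau t/\sinh^22\tau t$. Substitution in (16) gives

$$\beta\lim C=\partial_z\partial_wq=\frac{\cosh[L_0(z)-L_0(w)]-1}{(z-w)^2},$$

which is (3). This proves (I) for $\beta=1,4$.

### E. Unitary ensemble: proofs of (I), (II) and (III)

Consider any subsequential limit of $T$, Gaussian or not. By (6) it is a kernel of rank at most two, and $T(z,z)=1$. Its Schur complement with respect to the entry $T(\infty,\infty)$ has rank at most one. So, near infinity,

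$$\frac{T(z,w)}{T(z,\infty)T(\infty,w)}=1-m(z)n(w),\tag{18}$$

with $m,n$ analytic and zero at $\infty$. Equation (7) becomes

$$(z-w)^2\lim C=\frac{[m(z)-m(w)][n(z)-n(w)]}{[1-m(z)n(z)][1-m(w)n(w)]}.\tag{19}$$

For $a<b$, the correlator $C_{ab}$ is obtained from $m=n=m_0\equiv\tanh(L_0/2)$. This function solves

$$d\,(m_0+1/m_0)=z-\tfrac12(a+b),\qquad d=\tfrac14(b-a).\tag{20}$$

*Proof of (I).* For a Gaussian sequence, (18) equals $e^{-q}$. This is symmetric, so we may take $m=n$. Write $m=d/z+O(z^{-2})$. Then $d^2=\lim\mathrm{Var}\sum_i\lambda_i$, and we choose $d\ge0$.

By (4) we have $H\equiv0$, so (12) reads

$$\frac{z-w}{1-m(z)m(w)}=u(z)-u(w).\tag{21}$$

Letting $w\to\infty$ gives $u=z-dm+\text{const}$. If $d=0$, then $q=0$. Otherwise (21) rearranges to the statement that $z-d(m+1/m)$ is constant, and the constant is real. Thus $m$ solves (20) for some real $a<b$, and $\lim C=C_{ab}$. The poles $a,b$ of $C_{ab}(z,z)$ must lie in $I$.

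*Proof of (II).* If $a=b$, all variances tend to zero. Let $a<b$, and equate (19) to its value for $m=n=m_0$. The limit $w\to\infty$ gives $mn=m_0^2$. It follows that

$$m(z)n(w)+m(w)n(z)=2m_0(z)m_0(w).$$

The product of the two terms on the left is $m_0(z)^2m_0(w)^2$, so each equals $m_0(z)m_0(w)$.

Equation (21) holds for $m=m_0$ and $u=d/m_0$. Both determinants in (4) are therefore Cauchy determinants in the limit. With $q=-\ln[1-m_0(z)m_0(w)]$, their evaluation gives

$$\Big\langle\prod_ie^{X(z_i)-X(w_i)}\Big\rangle\to\prod_iT(z_i,w_i)\prod_{i<j}e^{q(z_i,z_j)+q(w_i,w_j)-q(z_i,w_j)-q(w_i,z_j)} .$$

The joint cumulant of $X'(w_1),\dots,X'(w_k)$ is $\partial_{z_1}\cdots\partial_{z_k}$ of the logarithm at $z_i=w_i$. Each term of the limiting logarithm involves at most two indices, so all cumulants of order $k\ge3$ tend to zero. This holds for every subsequential limit, and the method of moments proves (II).

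*Proof of (III).* Start from the Jacobi matrix with indices $0,1,2,\dots$, zero diagonal, and off-diagonal entries $\frac12$. Replace its block with indices $N-1,N$ by

$$\frac12\begin{pmatrix}\eta&\sqrt\gamma\\ \sqrt\gamma&-\eta\end{pmatrix},\qquad\eta=\sqrt{1-\gamma}.$$

Separating even and odd bonds writes the matrix as a sum of two block-diagonal matrices of norm $\frac12$. Its spectrum therefore lies in $I$. Only finitely many coefficients differ from the free ones, so its spectral measure is an absolutely continuous Bernstein–Szegő weight. We take this measure as $e^{-2V_N}d\lambda$.

Let $m_0=z-\sqrt{z^2-1}$. The continued fractions for the two ratios in (6) give

$$\frac{Q_{N-1}}{Q_N}\to\frac{2m_0}{1-\eta m_0},\qquad\frac{\tilde Q_N}{\tilde Q_{N-1}}=\frac{\gamma\, m_0}{2(1+\eta m_0)} .$$

So $m=\sqrt\gamma\,m_0/(1-\eta m_0)$ and $n=\sqrt\gamma\,m_0/(1+\eta m_0)$. Using $1-mn=(1-m_0^2)/(1-\eta^2m_0^2)$ in (19), we obtain $\lim C=\gamma\,C_{-1,1}$.

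### F. Orthogonal ensemble: proof of (II)

We return to the random set $J$ of Sec. II B. Its indicator function belongs to the weak-$*$ compact metrizable set of functions $0\le p\le1$ on $I$. Let the random function $p$ be any subsequential limit in distribution. Let $p_0=\frac12$ on $(a,b)$ and $p_0=0$ elsewhere.

By (9) with $w=\bar z$, the hypothesis $C\to C_{ab}$ implies

$$\Big\langle\sin^2\!\int p\,\varpi_z\,dx\Big\rangle=\sin^2\!\int p_0\,\varpi_z\,dx .\tag{22}$$

Integrate over $a<\mathrm{Re}\,z<b$ and let $y\downarrow0$. Fatou's theorem on Poisson integrals gives $\langle\int_a^b\sin^2\pi p\,dx\rangle=b-a$. Hence, with probability one, $p=\frac12$ almost everywhere on $(a,b)$, so that $p\ge p_0$.

Next let $z=iy\to i\infty$ in (22). This gives $\langle(\int p)^2\rangle=(\int p_0)^2$, and therefore $p=p_0$.

Thus $L\to L_0$ in probability, and the conditional correlator $C_U$ converges in probability to the *unitary* form of $C_{ab}$. Apply (II) for $\beta=2$ along subsequences on which this convergence is almost sure. It shows that the conditional law of $\frac12(A-\tilde A)$ tends to a fixed normal law. The unconditional law then does so too.

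Any limit law of $A-\langle A\rangle$ is thus such that the difference of two independent copies is normal. By Cramér's decomposition theorem it is itself normal. The bounds of Sec. II C give tightness and fix its mean and variance. This completes the proof of (II).

## III. Conclusion

On a bounded interval, and in each of the three symmetry classes, the only Gaussian limits of Wigner–Dyson ensembles are those with the correlator (3). A potential may select the end points or suppress the fluctuations entirely. Any other change of the limiting correlator makes some polynomial statistic non-Gaussian. In particular, no choice of potentials reproduces the Gaussian fluctuations of Wigner matrices with a nonzero fourth cumulant, whose covariance contains an additional term [18].

Universality itself also forces Eq. (3). Suppose that the variance of each polynomial statistic has a limit, and that this limit is unchanged when any fixed real polynomial is added to $V_N$. Then $\partial_t^2\ln\langle e^{tA}\rangle$ converges to a constant, boundedly by Sec. II C. The sequence is therefore Gaussian, and (I) applies.

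Without Gaussian statistics, the smoothed correlator does not even determine the symmetry class. For $\gamma=\frac12$, the unitary ensembles of (III) have exactly the limiting correlator that Eq. (3) assigns to the symplectic class.

We have not proved (II) for $\beta=4$. Our arguments also do not cover other values of $\beta$, for which the identities (4) and (5) are not available, or spectra that are not confined to a bounded interval.
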